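# Riemannian Active Subspaces Are Certified Without Integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trailing eigenvalues of a Euclidean active subspace bound the error of a ridge approximation. On a Riemannian manifold, the corresponding eigenvalues come from parallel-transported gradients. They measure variation along a distribution that curvature generally makes non-integrable, so there are no leaves on which to apply a Poincaré inequality. We prove that the bound nevertheless survives. For a Gaussian-like bump of width $\sigma$ on a geodesic ball, the response is a function of $r$ smooth features up to a mean-squared error of $3\sigma^2(\lambda_{r+1}+\dots+\lambda_n)$. There is no additive curvature term, and neither the constant nor the admissible radius depends on $n$ or $r$. The result covers symmetric spaces and, more generally, metrics with analytic curvature bounds. It follows from a dimension-free Poincaré inequality for slowly turning analytic distributions, which assumes neither the Frobenius nor the Hörmander condition. Normal coordinates cannot serve as the features even on the $2$-sphere.

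## 1. Introduction

An ordering of directions is useful for approximation when the directions ranked last can be discarded at a known cost. This article determines that cost for active subspaces on curved domains. We formulate the question (section 1.5), answer it (section 2), and examine spheres and shape spaces (section 3). All proofs are in Appendix B.

### 1.1 Parameter reduction with a certificate

Let $\mu$ be the Gaussian measure on $\mathbb R^n$ with covariance $\sigma^2I$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\int\nabla f\otimes\nabla f\,d\mu$, and let $W_r$ hold the first $r$ eigenvectors. The basic theorem of active subspaces [3, 19] is
$$
\inf_h\|f-h(W_r^\top x)\|^2_{L^2(\mu)}\le\sigma^2(\lambda_{r+1}+\dots+\lambda_n).\tag{1}
$$
Neither the dimension nor the leading eigenvalues appear in the constant.

Grey [5] extends the construction to a Riemannian manifold by transporting gradients to a central tangent space. The aim, stated in [5, Hypothesis 1], is a smooth submersion $\psi$ into $\mathbb R^r$ with $f\approx h\circ\psi$. Two partial answers are given there. In normal coordinates, the Euclidean bound persists up to $\mathcal O(R^2)$ corrections on a ball of radius $R$ [5, §2.9]. When the trailing eigenvalues vanish exactly, a constant-rank assumption leads either to a foliation or to a constant response [5, §2.10].

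Neither answer turns small trailing eigenvalues into a small error. The correction in the first involves the leading eigenvalues, and it can be the entire variance (Prop. 1). The second is qualitative.

### 1.2 Related work

Bigoni, Marzouk, Prieur and Zahm [1] bound the error of a nonlinear feature map by applying a Poincaré inequality on its level sets. Nouy and Pasco [13] develop this approach and discuss the difficulty of controlling its constant. Features drawn from diffeomorphisms are studied in [10, 18]. These works start from a feature map, so their inactive distribution is integrable by construction. Here the distribution comes first and the feature map has to be found.

For non-integrable vector fields, Jerison [6] proves a Poincaré inequality under Hörmander's condition. Building on Street [17], Montanari and Morbidelli [12] prove one on orbits under a finite-step involutivity condition, with constants depending on the commutator structure. Our inequality compares $f$ with a function of $r$ variables, instead of its mean over a control ball. This allows an absolute constant with no condition on brackets. To our knowledge, no such inequality was previously available.

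Several ingredients are classical. Lemma 2 is a horizontal-path argument in the spirit of [8]. Lemma 3 adapts the Maurey–Pisier rotation [14] through a divergence-corrected form [11] of Hamiltonian Monte Carlo [4], whose contraction for log-concave targets is well known [2]. Composing random maps in backward order recalls coupling from the past [16]. Absorbing a loss of derivatives on shrinking complex domains is a device of KAM theory [15]. The new step is to pull the distribution back through each random map before choosing the next (Lemma 4).

### 1.3 Contributions

We establish:

- the Riemannian counterpart of (1), with constant $3$ and no additive error (Thm. 1);
- a dimension-free Poincaré inequality for distributions that need not be integrable (Thm. 2), which also certifies fields of local active subspaces in Euclidean space (Cor. 1);
- two obstructions to simpler arguments: normal coordinates fail on spheres (Prop. 1), and transported distributions are generically non-integrable unless the sectional curvature at the center is constant (Prop. 2).

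### 1.4 Riemannian active subspaces

Let $(\mathcal M,g)$ be a Riemannian $n$-manifold. Let $\mathcal X$ be the open geodesic ball about $p_0$ of radius $R$, smaller than the injectivity radius at $p_0$. We identify $p\in\mathcal X$ with its normal coordinates $x=\exp_{p_0}^{-1}(p)$.

Write $\mathcal P_p:T_p\mathcal M\to T_{p_0}\mathcal M$ for radial parallel transport. Following [5], set
$$
G_0=\int_{\mathcal X}\mathcal P_p[\nabla f(p)]\otimes\mathcal P_p[\nabla f(p)]\,d\mu(p).
$$
Each $w\in T_{p_0}\mathcal M$ extends to the field $w(p)=\mathcal P_p^{-1}[w]$. Since transport is an isometry,
$$
w^\top G_0w=\int_{\mathcal X}\big(df_p[w(p)]\big)^2\,d\mu(p).\tag{2}
$$
Given an orthonormal basis $w_1,\dots,w_n$, put $W_r=[w_1\cdots w_r]$. The *inactive distribution* is the span of $w_{r+1}(p),\dots,w_n(p)$.

### 1.5 Problem statement

**Problem.** From the geometry and the leading eigenspace of $G_0$ alone, construct a submersion into $\mathbb R^r$ for which (1) holds with the eigenvalues of $G_0$, up to an absolute factor.

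## 2. A certificate without integrability

### 2.1 Bounded geometry & sampling

All tensor norms are operator norms of multilinear maps. We assume that the curvature tensor satisfies
$$
\|\nabla^j\mathrm{Rm}\|\le j!\,\kappa^{1+j/2}\quad\text{on }\mathcal X,\qquad j=0,1,2,\dots\tag{3}
$$
Every real-analytic metric satisfies (3) locally for some $\kappa$. On a symmetric space only $j=0$ matters. In particular, (3) holds with an absolute $\kappa$, in every dimension, for the standard metrics on spheres, projective spaces, Grassmannians, positive-definite matrices, and their products.

We sample from the wrapped bump density
$$
d\mu\propto\big(1-|x|^2/R^2\big)^{N/2}dx,\qquad N=R^2/\sigma^2.\tag{4}
$$
This is a compactly supported version of the Gaussian $e^{-|x|^2/2\sigma^2}dx$. Each coordinate has variance $R^2/(N+n+2)$.

In normal coordinates, write $w(p)=(I+H(x))w$.

**Lemma 1 (The transported frame).** *For each $L\ge1$ there are $c_L,C_L>0$, independent of $n$, with the following property. If (3) holds and $\kappa R^2\le c_L$, then $H$ extends holomorphically to $\{x\in\mathbb C^n:|x|<LR\}$, where*
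$$
\|H(x)\|\le C_L\kappa R^2,\qquad H(x)^\top x=0.
$$

### 2.2 The ridge bound

Let $B^r_R$ be the open ball of radius $R$ in $\mathbb R^r$.

**Theorem 1 (Riemannian certificate).** *There are absolute constants $c_*,C>0$ with the following property. Assume (3) and (4), with*
$$
\kappa R^2\le c_*,\qquad n\sigma^2\le c_*R^2 .
$$
*For every orthonormal basis $w_1,\dots,w_n$ of $T_{p_0}\mathcal M$ and every $1\le r<n$, there is a random pair of smooth maps $\psi:\mathcal X\to B_R^r$ and $\varphi:B_R^r\to\mathcal X$ such that:*

*(i) For every $f\in C^1(\mathcal X)$ with square-integrable gradient,*
$$
\mathbb E\,\|f-f\circ\varphi\circ\psi\|^2_{L^2(\mu)}\le3\sigma^2\sum_{i>r}w_i^\top G_0w_i .
$$

*(ii) In every realization, $\varphi$ is an embedding and $\psi$ is a submersion whose level sets are diffeomorphic to open $(n-r)$-balls. Moreover,*
$$
|\psi(x)-W_r^\top x|\le C\kappa R^3\ \text{ on }\mathcal X,\qquad \|D\psi(x)-W_r^\top\|\le C\kappa R^2\ \text{ for }|x|\le R/2 .
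$$

*In particular, if the $w_i$ are the ordered eigenvectors of $G_0$, some realization satisfies, with $h=f\circ\varphi$,*
$$
\|f-h\circ\psi\|^2_{L^2(\mu)}\le3\sigma^2(\lambda_{r+1}+\dots+\lambda_n).
$$

The reduced model $h$ is simply $f$ restricted to an $r$-dimensional submanifold. Once the basis is fixed, the law of $(\psi,\varphi)$ does not involve $f$. Hence (i) extends to vector-valued responses by summation. By Markov's inequality, a single draw achieves the constant $6$ with probability at least $1/2$.

**Remark 1 (The constant).** The factor $3$ cannot be replaced by a number below $1$. For $\kappa=0$, part (ii) forces $\psi=W_r^\top x$. The response $f=w_n^\top x$ then has squared error at least $\sigma^2N/(N+n+2)$, and $N$ may be arbitrarily large.

### 2.3 Slowly turning distributions

Theorem 1 rests on a statement that involves no metric. Write $n=r+k$ and $x=(y,z)\in\mathbb C^r\times\mathbb C^k$. Norms are Hermitian, and $a\cdot b=\sum a_ib_i$ is bilinear. Let $B$ be the closed unit ball of $\mathbb R^k$. For a nonempty open set $Y\subseteq\mathbb R^r$, put
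$$
Y^s=\{y\in\mathbb R^r:\operatorname{dist}(y,Y)<s\},\qquad
\mathcal D(Y,s)=\{x\in\mathbb C^n:\operatorname{dist}(x,Y\times B)<s\}.
$$
In sections 2.3 and 2.4, $\epsilon$ is a sufficiently small absolute constant and $N\ge n/\epsilon^3$.

**Definition 1 (System).** Let $0<s\le1$ and $0\le\delta\le\epsilon^2$. An *$(s,\delta)$-system* $(Y,\Gamma,V)$ consists of $Y$ and holomorphic maps $\Gamma:\mathcal D(Y,s)\to\mathbb C^{r\times k}$ and $V:\mathcal D(Y,s)\to\mathbb C$, real at real points, such that
$$
\|\Gamma\|\le\delta s^4,\qquad|\nabla_yV|\le3-s,\qquad|\nabla_zV|,\ \|D\nabla_zV\|\le(2-s)\epsilon .\tag{5}
$$
Its *horizontal fields* are $X_u=(\Gamma u,u)$ for $u\in\mathbb R^k$. Thus $X_uf=u\cdot\nabla_\Gamma f$, where $\nabla_\Gamma f=\nabla_zf+\Gamma^\top\nabla_yf$. Its measure and energy are
$$
dm=e^{-N(z\cdot z/2+V)}\,dy\,dz,\qquad\mathcal E(f)=\frac1N\int_{Y^s\times B}|\nabla_\Gamma f|^2\,dm .
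$$

**Definition 2 (Reduction).** A *reduction* of a system is a random pair of smooth maps $(\psi,\varphi)$. Here $\psi:Y\times B\to\mathbb R^r$. The map $\varphi$ has the form $\varphi(y)=(y,q(y))\in Y^s\times B$ and is defined on an open set containing the range of $\psi$. The reduction has *cost at most $K$* if
$$
\mathbb E\int_{Y\times B}|f-f\circ\varphi\circ\psi|^2\,dm\le K^2\,\mathcal E(f)\qquad\text{for all }f\in C^1(Y^s\times B).
$$

**Theorem 2 (Poincaré inequality without integrability).** *Every $(1,\delta)$-system has a reduction of cost at most $8/5$. Each realization satisfies $|\psi-y|+\|D(\psi-y)\|\le C\delta$, with $C$ absolute.*

The following special case applies to inactive subspaces that vary from point to point in a Euclidean domain.

**Corollary 1 (Local active subspaces).** *There are absolute $c,C>0$ with the following property. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $L\ge C\sqrt n$. Suppose $\Gamma$ is holomorphic on the complex ball $|x|<3L$, real at real points, and satisfies $\|\Gamma\|\le c$. Let $\Pi_x$ be the orthogonal projection onto the graph of $\Gamma(x)$. Then there are a random submersion $\psi$ into $\mathbb R^r$ and a random embedding $\varphi$ such that, for all $f\in C^1(\mathbb R^n)$,*
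$$
\mathbb E\int_{|x|<L}|f-f\circ\varphi\circ\psi|^2\,d\gamma\le3\int_{|x|<3L}|\Pi_x\nabla f|^2\,d\gamma .
$$

### 2.4 Constructing the reduction

The energy controls $f$ only along horizontal paths. We must therefore carry every point to a common $r$-dimensional graph along paths that are exactly horizontal. Lifting straight segments achieves this, but with an exponential bound on the cost.

**Lemma 2 (A crude reduction).** *Every $(s,\delta)$-system has a reduction of cost at most $e^{CN}$, with $|\psi-y|+\|D(\psi-y)\|\le C\delta s$.*

The next map has small cost because, on average, it nearly preserves the measure. It contracts the variable $z$ strongly without eliminating it.

**Lemma 3 (A horizontal contraction).** *There is an absolute $\theta\in(0,1/8]$ such that every $(s,\delta)$-system admits a random holomorphic map*
$$
F=(F^y,F^z):\mathcal D(Y,\theta s)\to\mathcal D(Y,s/2),
$$
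*real at real points, which sends $\Omega=Y^{\theta s}\times B$ into $Y^s\times B$ and satisfies:*

*(a) $|F^y-y|\le C\delta s^4$ and $\|DF^z\|\le C\epsilon$;*

*(b) $\mathbb E\int_\Omega\phi\circ F\,dm\le2\int_{Y^s\times B}\phi\,dm$ for all measurable $\phi\ge0$;*

*(c) $\mathbb E\int_\Omega|f\circ F-f|^2\,dm\le(\pi/2+C\sqrt\epsilon)^2\,\mathcal E(f)$ for all $f\in C^1(Y^s\times B)$.*

Applying independent copies of $F$ in succession would incur the cost (c) at every step. Instead we pull the distribution back through $F$ and compose the next map on the inside. Its horizontal paths are carried by $F$ to horizontal paths that are shorter by a factor $\mathcal O(\epsilon)$.

**Lemma 4 (Renormalization).** *Fix a realization of $F$. Put $s'=\theta s/16$, $Y'=Y^{s'}$ and $\Phi(y,z)=(F^y(y,z),z)$. Then:*

*(a) $\Phi$ maps $Y\times B$ into $Y'\times B$, with $|\Phi-\mathrm{id}|+\|D\Phi-I\|\le C\delta s$ there. It has a holomorphic inverse on $\mathcal D(Y',s')$, which maps $(Y')^{s'}\times B$ into $\Omega$.*

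*(b) There is an $(s',\delta)$-system $(Y',\Gamma',V')$ whose measure is the image of $m$ under $\Phi$. With $Q=F\circ\Phi^{-1}$, it satisfies*
$$
|\nabla_{\Gamma'}(f\circ Q)|\le C\epsilon\,|\nabla_\Gamma f|\circ Q\qquad\text{on }(Y')^{s'}\times B .
$$

Each renormalization multiplies the remaining cost by $\mathcal O(\epsilon)$. After enough of them, the exponential cost of Lemma 2 becomes negligible.

## 3. Spheres and shape spaces

### 3.1 Normal coordinates on the sphere

The map $\psi$ of Thm. 1 is close to $W_r^\top x$, but it cannot be replaced by $W_r^\top x$ at any radius.

**Proposition 1.** *On the unit sphere $S^n$, $n\ge2$, fix $0<R<\pi$ and $\sigma>0$. There are smooth responses $f_j$ whose matrices $G_0$ have rank one and a common leading eigenvector $w_1$, such that*
$$
\lim_{j\to\infty}\ \inf_h\|f_j-h(w_1^\top x)\|^2_{L^2(\mu)}=\lim_{j\to\infty}\|f_j\|^2_{L^2(\mu)}=\tfrac12 .
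$$

So all trailing eigenvalues can vanish while the best ridge function of the active normal coordinate explains almost none of the response.

### 3.2 Non-integrability on shape space

The responses in Prop. 1 are exact ridge functions in stereographic coordinates. Other manifolds generally have no coordinates that straighten the inactive distribution.

**Proposition 2.** *Let $S\subset T_{p_0}\mathcal M$ be a subspace of dimension $k$, with $2\le k\le n-1$. If the distribution $\mathcal P_p^{-1}[S]$ is involutive near $p_0$, then*
$$
\mathrm{Rm}(u,v)\,T_{p_0}\mathcal M\subseteq S\qquad\text{for all }u,v\in S.\tag{6}
$$
*If the sectional curvature at $p_0$ is not constant, (6) fails for almost every $S$. On $\mathbb{CP}^d$, $d\ge2$, it fails for every $S$.*

The space $\mathbb{CP}^d$ is Kendall's shape space of $d+2$ planar landmarks [7]. There a leafwise proof of (1) is unavailable as soon as two directions are discarded, while Thm. 1 applies uniformly in $d$.

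**Remark 2 (Bracket generation is not enough).** When the inactive fields bracket-generate, one might try to bound the whole variance of $f$ by $K\sigma^2\sum_{i>r}w_i^\top G_0w_i$. Under the hypotheses of Thm. 1, testing with $f=w_1^\top x$ and using Lemma 1 gives $K\ge c(\kappa R^2)^{-2}$. Such a bound degenerates in the flat limit, whereas Thm. 1 is uniform.

## 4. Conclusions

The spectrum of the transported gradient average certifies dimension reduction as the Euclidean spectrum does, up to a factor of three. Curvature changes the features and may prevent their level sets from being tangent to the inactive fields. It contributes no additive error.

The result has three limitations. It uses the analytic bounds (3). It is proved for the bump density (4), and the argument does not give a dimension-free constant for the indicator density. The construction nests $\mathcal O(N)$ flows, and we make no claim about computational efficiency.

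*Outlook.* It remains open whether finitely many curvature derivatives suffice, and whether the constant can be brought down to $1$ as the curvature tends to zero.

## Appendix A. Dimension-free estimates

We use three standard facts.

**Cauchy estimates.** If a holomorphic map $u$ into a normed space is bounded by $M$ on the ball of radius $t$ about $x$, then $\|Du(x)\|\le M/t$ and $\|D^2u(x)\|\le4M/t^2$. This follows by restricting to complex lines.

**Traces.** A square matrix $A$ of size at most $n$ satisfies $|\operatorname{tr}A|\le n\|A\|$. If $\|A\|\le1/2$, then $\log\det(I+A):=\operatorname{tr}\log(I+A)$ has modulus at most $2n\|A\|$.

**Liouville's formula.** For $dm=\rho\,dx$, put $\operatorname{div}_mZ=\rho^{-1}\operatorname{div}(\rho Z)$. The flow $T_t$ of $Z$ has Jacobian $\exp\int_0^t\operatorname{div}_mZ(T_{t'}x)\,dt'$ with respect to $m$. If this Jacobian is at least $e^{b(T_tx)}$ for $x\in\Omega$, a change of variables gives
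$$
\int_\Omega\phi\circ T_t\,dm\le\int_{T_t\Omega}\phi\,e^{-b}\,dm\qquad(\phi\ge0).\tag{7}
$$

## Appendix B. Proofs

The proofs are arranged in logical order. In those of Lemmas 2–4 and Thm. 2, the constants $C$ and $\theta$ are independent of $\epsilon$, which is chosen last.

### Proof of Lemma 1

Rescale so that $R=1$. Along $t\mapsto\exp_{p_0}(tx)$, express the Jacobi operator in a parallel frame and call it $\mathcal K(t,x)$. By (3), its $j$th derivative in $t$ has norm at most $j!\,\kappa^{1+j/2}$. For $\kappa<1$ and $t\in[0,1]$ it therefore equals its Taylor series,
$$
\mathcal K(t,x)w=\sum_{j\ge0}\frac{t^j}{j!}(\nabla^j_{x,\dots,x}\mathrm{Rm})_{p_0}(w,x)x .
$$
Complexifying a real multilinear map increases its norm by at most a factor $2$ per argument. For small $\kappa$, the series thus converges on the complex ball $|x|<L$, with $\|\mathcal K\|\le C_L\kappa$.

Let $A_t(x)$ solve $\ddot A_t=-\mathcal K(t,x)A_t$ with $A_0=0$ and $\dot A_0=I$. Then $A_1$ is holomorphic and $\|A_1-I\|\le C_L\kappa$. For real $|x|<1$, the Jacobi field description of the exponential map [9] gives $A_1=\mathcal P_p\circ d(\exp_{p_0})_x$. Hence $I+H=A_1^{-1}$, which proves the bound.

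The Gauss lemma gives $A_1^\top x=x$, so $H^\top x=0$ for real $|x|<1$. The identity theorem extends this to complex $x$. ∎

### Proof of Lemma 2

Draw $v$ uniformly from $B$. Starting at $(y,z)\in Y\times B$, define a horizontal path $x_t=(y_t,z_t)$ by
$$
z_t=(1-t)z+tv,\qquad\dot y_t=\Gamma(x_t)(v-z),\qquad0\le t\le1 .
$$
Since $|y_t-y|\le2\delta s^4$, the path stays in $Y^{s/2}\times B$, where $\|D\Gamma\|\le2\delta s^3$. Grönwall's inequality gives $\|D(y_t-y)\|\le C\delta s^3$.

Put $\psi(y,z)=y_1$, and $\varphi(y)=(y,v)$ for $y\in Y^s$. Then
$$
|f-f\circ\varphi\circ\psi|^2\le4\int_0^1|\nabla_\Gamma f(x_t)|^2\,dt .
$$
By (5), the density $\rho$ of $m$ changes by a factor at most $e^{CN}$ along the path. For fixed $z,v,t$, the map $y\mapsto y_t$ is injective with Jacobian at least $e^{-r}$. Setting $\phi(z)=\int_{Y^s}|\nabla_\Gamma f|^2\rho\,dy$, we obtain
$$
\mathbb E\int_{Y\times B}|\nabla_\Gamma f(x_t)|^2dm\le e^{CN}\,\mathbb E\int_B\phi(z_t)\,dz\le2^ke^{CN}\int_B\phi\,dz .
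$$
The last step substitutes $z_t$ for $z$ when $t\le1/2$, and for $v$ when $t\ge1/2$. Since $k\le N$, the lemma follows. ∎

### Proof of Lemma 3

*Step 1 (divergence).* For constant $u$,
$$
\operatorname{div}_mX_u=N\,u\cdot(-z+\beta),\qquad u\cdot\beta:=-u\cdot\nabla_\Gamma V+N^{-1}\operatorname{tr}D_y(\Gamma u).\tag{8}
$$
The vector $\beta$ has three parts. The part $-\nabla_zV$ and its derivative are bounded by $2\epsilon$. The part $-\Gamma^\top\nabla_yV$ is bounded by $3\delta s^4$ on $\mathcal D(Y,s)$. The trace part is bounded by $\|D\Gamma\|$ and its derivative by $\|D^2\Gamma\|$, because $r\le N$. Cauchy estimates now give an absolute $C_1$ with
$$
|\beta|+\|D\beta\|\le C_1\epsilon\qquad\text{on }\mathcal D(Y,s/2).\tag{9}
$$

*Step 2 (two flows).* Let $X_z=(\Gamma z,z)$ and
$$
\alpha=N^{-1}\operatorname{div}_mX_z=k/N-z\cdot z+z\cdot\beta .
$$
Let $T_t$ be the flow of $\alpha X_z$, run up to time $\tau=2(C_1+2)\epsilon$. Its purpose is to move points away from $|z|=1$.

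Let $\gamma_N$ be the centered Gaussian measure on $\mathbb R^k$ with covariance $I/N$. Draw $v$ from $\gamma_N$ conditioned on $|v|\le\epsilon$. By Markov's inequality this event has probability at least $1-k/(N\epsilon^2)\ge1-\epsilon$. Solve
$$
\dot x_t=X_{v_t}(x_t),\qquad\dot v_t=-z_t+\beta(x_t),\qquad(x_0,v_0)=(T_\tau x,v),\tag{10}
$$
and define $F(x)=x_{\pi/2}$. Since $\ddot z_t=-z_t+\beta(x_t)$,
$$
z_t=z_0\cos t+v\sin t+\int_0^t\sin(t-t')\,\beta(x_{t'})\,dt' .\tag{11}
$$

*Step 3 (domains and part (a)).* Start from a real point of $\Omega$. Along the first flow,
$$
\tfrac{d}{dt}|z|=\alpha|z|\le-|z|^3+C\epsilon ,
$$
so $|z|\le1-t/2$ by comparison. Along the second flow, (9) and (11) bound both $|z_t|$ and $|v_t|$ by
$$
1-\tau/2+\epsilon+C_1\epsilon<1 .
$$
Along both flows $|\dot y|\le C\delta s^4$. By continuation, the whole trajectory exists and stays in $Y^{s/4}\times B$.

The complex balls of radius $s/4$ about this trajectory lie in $\mathcal D(Y,s/2)$. On them, and for velocities of norm at most $2$, both vector fields are holomorphic with an absolute Lipschitz constant. By Grönwall's inequality, there is an absolute $\theta$ such that complex trajectories starting within $\theta s$ of the real one stay in these balls. Their derivatives with respect to the initial point are bounded by $C$. This defines $F$ on $\mathcal D(Y,\theta s)$.

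The bound $|F^y-y|\le C\delta s^4$ follows from (5). At $t=\pi/2$ the term $z_0\cos t$ in (11) vanishes. Differentiating (11) and using (9) therefore gives $\|DF^z\|\le C\epsilon$.

*Step 4 (the first flow).* We have
$$
\operatorname{div}_m(\alpha X_z)=N\alpha^2+X_z\alpha,\qquad|X_z\alpha|\le C .
$$
Along the flow, $\dot\alpha=\alpha\,X_z\alpha$, so $\alpha^2$ changes by a factor at most $2$ in time $\tau$. Thus (7) gives, for $t\le\tau$,
$$
\int_\Omega\phi\circ T_t\,dm\le e^{C\tau}\int_{Y^s\times B}\phi\,e^{-Nt\alpha^2/2}\,dm .\tag{12}
$$
Now $|\frac d{dt}f\circ T_t|\le(|\alpha|\,|\nabla_\Gamma f|)\circ T_t$, and $\alpha^2e^{-Nt\alpha^2/2}\le1/(Nt)$. Minkowski's inequality yields
$$
\|f\circ T_\tau-f\|_{L^2(\Omega,m)}\le C\,\mathcal E(f)^{1/2}\int_0^\tau t^{-1/2}dt\le C\sqrt\epsilon\,\mathcal E(f)^{1/2}.\tag{13}
$$

*Step 5 (the second flow).* By (8), the vector field in (10) has divergence
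$$
Nv\cdot(-z+\beta)-Nv\cdot(-z+\beta)=0
$$
with respect to $m\otimes\gamma_N$. Distribute $x$ according to $m|_\Omega$. By (12) and the choice of $v$, the resulting measure of $(x_0,v_0)$ is at most $(1+C\epsilon)\,m\otimes\gamma_N$. The same bound then holds for $(x_t,v_t)$ at every time, and $x_t\in Y^s\times B$. This proves (b).

It also gives
$$
\mathbb E\int_\Omega\Big|\frac d{dt}f(x_t)\Big|^2dm\le(1+C\epsilon)\int_{Y^s\times B}\int(u\cdot\nabla_\Gamma f)^2\,d\gamma_N(u)\,dm=(1+C\epsilon)\,\mathcal E(f).
$$
Integrate the square root over $[0,\pi/2]$ and add (13) to obtain (c). ∎

### Proof of Lemma 4

*Step 1 (inversion).* Lemma 3(a) and Cauchy estimates give $\|D\Phi-I\|\le C\delta s^3$ on $\mathcal D(Y,3\theta s/4)$. Let $x\in\mathcal D(Y,\theta s/4)$. Every preimage of $x$ lies within $C\delta s^4<s'$ of $x$. The contraction principle on the closed ball of radius $\theta s/4$ about $x$ shows that there is exactly one.

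The resulting inverse is holomorphic, is real at real points, and preserves $z$. Since $\mathcal D(Y',s')\subseteq\mathcal D(Y,\theta s/8)$, part (a) follows.

*Step 2 (the measure).* On $\mathcal D(Y,\theta s/4)$ define
$$
V'=\big(V+N^{-1}\log\det D\Phi\big)\circ\Phi^{-1}.
$$
Because $\Phi$ preserves $z$, the measure associated with $V'$ is the image of $m$. The trace bound, $n\le N$, and $|\nabla V|\le C$ give $|V'-V|\le C\delta s^3$.

On $\mathcal D(Y,\theta s/8)$, the first and second derivatives of $V'-V$ are therefore at most
$$
C\delta s\le C\epsilon^2s\le\epsilon(s-s') .
$$
So $V'$ satisfies (5) with $s'$ in place of $s$.

*Step 3 (the distribution).* We have $Q(y,z)=(y,q(y,z))$ with $q=F^z\circ\Phi^{-1}$, so $\|Dq\|\le C\epsilon$. Define
$$
\Gamma'=\big(I-(\Gamma\circ Q)D_yq\big)^{-1}(\Gamma\circ Q)\,D_zq,\qquad\Xi=D_yq\,\Gamma'+D_zq .
$$
Then $\|\Gamma'\|\le C\epsilon\delta s^4\le\delta(s')^4$, so $(Y',\Gamma',V')$ is an $(s',\delta)$-system.

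By construction $(\Gamma\circ Q)\,\Xi=\Gamma'$. Hence
$$
DQ\,(\Gamma'u,u)=(\Gamma'u,\Xi u)=\big((\Gamma\circ Q)\,\Xi u,\ \Xi u\big).
$$
It follows that $\nabla_{\Gamma'}(f\circ Q)=\Xi^\top(\nabla_\Gamma f)\circ Q$. Since $\|\Xi\|\le C\epsilon$, part (b) is proved. ∎

### Proof of Thm. 2

We define reductions of depth $j$ for all systems at once. Depth $0$ is the reduction of Lemma 2. For depth $j+1$, draw $F$ and form the system of Lemma 4. Take its reduction $(\psi',\varphi')$ of depth $j$, using fresh randomness, and put
$$
\psi=\psi'\circ\Phi,\qquad\varphi=Q\circ\varphi' .
$$
Since $Q$ preserves $y$, this pair has the form required by Def. 2. All maps depend continuously on finitely many random vectors, so they are measurable.

Suppose that every reduction of depth $j$ has cost at most $K_j$. With $f'=f\circ Q$, the identity $F=Q\circ\Phi$ gives
$$
f-f\circ\varphi\circ\psi=(f-f\circ F)+(f'-f'\circ\varphi'\circ\psi')\circ\Phi .
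$$
Lemma 3(c) bounds the first term. Conditionally on $F$, Lemma 4 shows that the expected squared norm of the second is at most $K_j^2\,\mathcal E'(f')$, where $\mathcal E'$ is the energy of the new system. By Lemma 4 and Lemma 3(b),
$$
\mathbb E\,\mathcal E'(f')\le\frac{C\epsilon^2}N\,\mathbb E\int_\Omega|\nabla_\Gamma f|^2\circ F\,dm\le C\epsilon^2\,\mathcal E(f).
$$
We may therefore take
$$
K_0=e^{CN},\qquad K_{j+1}=\frac\pi2+C\sqrt\epsilon+C\epsilon K_j .
$$
Since $\pi/2<8/5$, a small absolute $\epsilon$ ensures $K_j\le8/5$ for some $j=\mathcal O(N)$.

Finally, $\psi$ is a composition of $j$ maps from Lemma 4 and one from Lemma 2. Their deviations from the identity, or from the projection to $y$, are at most $C\delta(\theta/16)^i$ in value and derivative, for $i=0,\dots,j$. Summation and the chain rule give the stated bound. ∎

### Proof of Cor. 1

Rescale $x$ by $1/L$. Apply Thm. 2 with $N=L^2$, with $Y$ the open unit ball, and with $V=y\cdot y/2$. Then use $|\nabla_\Gamma f|\le(1+\|\Gamma\|)\,|\Pi_x\nabla f|$ and $(8/5)^2<3$. ∎

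### Proof of Thm. 1

Rescale so that $R=1$. Then $\kappa\le c_*$ and $N=\sigma^{-2}\ge n/c_*$. From now on $\epsilon$ is fixed, and $c_*$ is chosen last. Use the basis $w_i$ to write $x=(x',x'')\in\mathbb R^r\times\mathbb R^k$.

*Step 1 (product coordinates).* For $\eta\in\mathbb R^r$ and $|\zeta|<1$, put
$$
\ell=|\eta|,\qquad\varrho=\operatorname{sech}\ell,\qquad x'=\Theta(\eta):=\frac{\tanh\ell}{\ell}\,\eta,\qquad x''=\varrho\,\zeta .
$$
This is a diffeomorphism onto the unit ball. It satisfies $\varrho^2=1-|x'|^2$ and $1-|x|^2=\varrho^2(1-|\zeta|^2)$. The measure becomes
$$
d\mu\propto e^{-NU(\eta)}(1-|\zeta|^2)^{N/2}\,d\eta\,d\zeta,
$$
where
$$
NU=(N+k+2)\log\cosh\ell+(r-1)\log(\ell\coth\ell).
$$

*Step 2 (the inactive fields).* For $u\in\mathbb R^k$ write $H(x)(0,u)=(H'u,H''u)$. Consider the inactive velocity $\dot x=\varrho\,(I+H)(0,u)$.

Lemma 1 gives $x'\cdot H'u=-x''\cdot H''u$. Differentiating $\varrho^2=1-|x'|^2$ then yields $\dot\varrho/\varrho=\zeta\cdot H''u$. From $\zeta=x''/\varrho$ and $\eta=(\ell\coth\ell)\,x'$ we obtain
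$$
\dot\zeta=u+H''u-(\zeta\cdot H''u)\,\zeta,\qquad
\dot\eta=\frac{\ell}{\sinh\ell}H'u-\frac{\partial_\ell(\ell\coth\ell)}{\ell}\,(\zeta\cdot H''u)\,\eta .\tag{14}
$$

*Step 3 (complex bounds).* Let $\mathcal T=\{|\operatorname{Im}\eta|<1/2,\ |\zeta|<2\}$, and define $\ell$ up to sign by $\ell^2=\eta\cdot\eta$. We have
$$
2(\operatorname{Im}\ell)^2=|\ell^2|-\operatorname{Re}\ell^2\le2|\operatorname{Im}\eta|^2,\qquad|\eta|^2=\operatorname{Re}\ell^2+2|\operatorname{Im}\eta|^2 .
$$
So $|\operatorname{Im}\ell|<1/2$ and $|\eta|\le|\ell|+1$.

On this strip, $\operatorname{sech}\ell$ and $\ell/\sinh\ell$ are even, holomorphic and bounded. The functions
$$
\frac{\tanh\ell}\ell,\qquad\frac{\partial_\ell(\ell\coth\ell)}\ell,\qquad\frac{\partial_\ell\log(\ell\coth\ell)}\ell
$$
are even, holomorphic and $\mathcal O(1/(1+|\ell|))$. Consequently $x$ and $U$ are holomorphic on $\mathcal T$, with $|x|\le C$ and $|\nabla U|\le C_0$ for an absolute $C_0\ge1$.

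By Lemma 1, (14) reads $\dot\zeta=(I+\mathcal O(\kappa))u$ and $\dot\eta=\mathcal O(\kappa)u$ on $\mathcal T$. The inactive distribution is therefore a graph $\dot\eta=\Gamma_0\dot\zeta$, with $\Gamma_0$ holomorphic and $\|\Gamma_0\|\le C\kappa$. Since $\varrho\le1$ at real points, (2) gives
$$
\mathcal I:=\int_{\mathcal X}|\nabla_{\Gamma_0}f|^2d\mu\le(1+C\kappa)\sum_{i>r}w_i^\top G_0w_i .\tag{15}
$$

*Step 4 (the core).* For a small $a>0$, put $\zeta=az$, $\eta=a^2y/C_0$ and $\tilde N=a^2N$. On $\{|\zeta|\le a\}$, the density of $\mu$ is proportional to $e^{-\tilde N(z\cdot z/2+V)}$, where
$$
V=a^{-2}U(a^2y/C_0)-\frac{\log(1-a^2z\cdot z)}{2a^2}-\frac{z\cdot z}2 .
$$
On $\mathcal D(\mathbb R^r,1)$ we have $|\nabla_yV|\le1$ and $|\nabla_zV|+\|D\nabla_zV\|\le Ca^2$. Fix an absolute $a\le1/2$ with $Ca^2\le\epsilon$. Constants may now depend on $a$.

In the variables $(y,z)$ the distribution is given by $\Gamma=C_0a^{-1}\Gamma_0$. For small $c_*$, the triple $(\mathbb R^r,\Gamma,V)$ is a $(1,C\kappa)$-system with parameter $\tilde N\ge n/\epsilon^3$. Also $\tilde N^{-1}|\nabla_\Gamma f|^2=N^{-1}|\nabla_{\Gamma_0}f|^2$.

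Thm. 2 supplies a reduction $(\psi_0,\varphi_0)$, which we express in the variables $(\eta,\zeta)$. It satisfies
$$
\mathbb E\int_{|\zeta|\le a}|f-f\circ\varphi_0\circ\psi_0|^2d\mu\le(8/5)^2\,\mathcal I/N .\tag{16}
$$

*Step 5 (retraction to the core).* Let $\chi$ be the square of a fixed smooth nondecreasing function that equals $0$ on $[0,a/2]$ and $1$ on $[a,1]$. Then $0\le\chi'\le C\sqrt\chi$.

Put $X_\zeta=(\Gamma_0\zeta,\zeta)$, and let $T_t$ be the flow of $Z=-\chi(|\zeta|)X_\zeta$. At time $\tau=\log(1/a)$, it maps all of $\mathcal X$ into $\{|\zeta|\le a\}$.

For $|\zeta|\ge a/2$ and small $c_*$,
$$
\operatorname{div}_\mu X_\zeta\le k+C\kappa N-N|\zeta|^2\le-a^2N/8 .
$$
Hence, everywhere,
$$
\operatorname{div}_\mu Z\ge a^2N\chi/8-C\sqrt\chi\ge a^2N\chi/16-C/N .
$$
Since $\chi$ does not increase along the flow, (7) gives
$$
\int\phi\circ T_t\,d\mu\le e^{C/N}\int\phi\,e^{-a^2Nt\chi/16}\,d\mu\qquad(t\le\tau).\tag{17}
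$$
As in (13), it follows that
$$
\|f\circ T_\tau-f\|_{L^2(\mu)}\le C\,\mathcal I^{1/2}\int_0^\tau\min\Big(1,\frac1{Nt}\Big)dt\le C\,\frac{\log N}N\,\mathcal I^{1/2}.\tag{18}
$$

*Step 6 (assembly).* Put $\psi_1=\psi_0\circ T_\tau$, $\psi=\Theta\circ\psi_1$ and $\varphi=\varphi_0\circ\Theta^{-1}$. Combining (16)–(18),
$$
\big(\mathbb E\|f-f\circ\varphi\circ\psi\|^2_{L^2(\mu)}\big)^{1/2}\le\Big(\frac85e^{C/N}+C\frac{\log N}{\sqrt N}\Big)\sqrt{\mathcal I/N}.
$$
Since $N\ge2/c_*$ and $(8/5)^2<3$, inequality (15) gives (i) for small $c_*$.

By Grönwall's inequality, $\|DT_\tau\|\le C$, and the $\eta$-component of $T_\tau$ differs from $\eta$ by $\mathcal O(\kappa)$ in value and derivative. Together with Thm. 2, this gives
$$
|\psi_1-\eta|+\|D(\psi_1-\eta)\|\le C\kappa .
$$
For each $\zeta$, the map $\eta\mapsto\psi_1(\eta,\zeta)$ is therefore a diffeomorphism of $\mathbb R^r$. So $\psi$ is a submersion whose level sets are graphs over $\{|\zeta|<1\}$. The map $\varphi_0$ parametrizes a graph over all of $\mathbb R^r$, so $\varphi$ is an embedding.

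Finally, $\Theta$ has bounded first and second derivatives, and $x\mapsto(\eta,\zeta)$ has bounded derivative on $|x|\le1/2$. This gives the two estimates in (ii). ∎

### Proof of Prop. 1

On the unit sphere, the matrix $A_1(x)$ from the proof of Lemma 1 acts by $1$ radially and by $\sin|x|/|x|$ transversally. The stereographic coordinates
$$
u(x)=2\tan(|x|/2)\,x/|x|
$$
therefore satisfy $Du=\sec^2(|x|/2)\,A_1$.

Let $f_j=\cos(ju_1)$. Then
$$
df_j[w(p)]=-j\sin(ju_1)\sec^2(|x|/2)\,e_1^\top w .
$$
By (2), $G_0$ has rank one, with $w_1=e_1$.

The function $t\mapsto2\tan(t/2)/t$ has positive derivative on $(0,\pi)$. So, conditionally on any value $x_1\ne0$, the variable $u_1$ has a density. The Riemann–Lebesgue lemma and dominated convergence show that the conditional expectation of $f_j$ given $x_1$ tends to $0$ in $L^2(\mu)$. They also show that $\|f_j\|^2\to1/2$. Since the conditional expectation is the optimal $h$, the claim follows. ∎

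### Proof of Prop. 2

The Jacobi equation gives $w(p)=w+\frac16\mathrm{Rm}(w,x)x+\mathcal O(|x|^3)$. By the first Bianchi identity,
$$
\begin{aligned}
[u(p),v(p)]&=\tfrac16\big(\mathrm{Rm}(v,u)x+\mathrm{Rm}(v,x)u-\mathrm{Rm}(u,v)x-\mathrm{Rm}(u,x)v\big)+\mathcal O(|x|^2)\\
&=-\tfrac12\mathrm{Rm}(u,v)x+\mathcal O(|x|^2).
\end{aligned}
$$
Involutivity requires $A_1(x)[u(p),v(p)]\in S$ for $u,v\in S$. The linear term of this condition is (6).

Condition (6) is real-analytic on the connected Grassmannian of $k$-planes. It therefore holds either on a null set or for all $S$. Suppose it holds for all $S$. Given orthonormal $u,v,w$, choose $S$ containing $u,v$ and orthogonal to $w$. Then $\langle\mathrm{Rm}(u,v)v,w\rangle=0$.

Hence the Jacobi operator of each $v$ is scalar on $v^\perp$, and all planes through $v$ have the same curvature. Any two planes both meet some third plane in a line. The sectional curvature at $p_0$ is thus constant.

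On $\mathbb{CP}^d$, take independent $u,v\in S$. The operator $\mathrm{Rm}(u,v)$ is nonzero and commutes with the complex structure $J$. By (6), $S$ then contains a complex line $\operatorname{span}\{\xi,J\xi\}$ with $|\xi|=1$. For holomorphic sectional curvature $4$, the operator $\mathrm{Rm}(\xi,J\xi)$ equals $-4J$ on this line and $-2J$ on its orthogonal complement. It is invertible, so (6) forces $S=T_{p_0}\mathcal M$, a contradiction. ∎
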